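\documentclass{llncs}

\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\Beginproof}{{\em Proof.}  }
\newcommand{\Endproof}{\hfill$\Box$}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\forr}{\mathrm{forr}}

\begin{document}

\title{An Exponential Quantum Speed-up for Gradient Tree Boosting with Multiway Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study the complexity of least-squares gradient tree boosting with two tests of C5.0, the threshold test and the multiway test that has one branch per value. The training set has $N$ vectors and $d$ attributes and is stored with a database index. We want $K$ trees of height at most $h$ with at most $k$ inner nodes each, where every test is within $\eps$ of the greedy choice. We give a quantum algorithm that finds all tests and estimates all training losses in $\tilde O(K^2kh\sqrt d\,\eps^{-5/2})$ running time, which is polylogarithmic in $N$. For every $\xi>0$, a classical algorithm with the same access needs $\Omega(N^{1-\xi})$ queries, already for three attributes and $K,1/\eps=O(\log^2N)$. For succinctly given data, estimating the loss is PromiseBQP-complete. We also give a classical algorithm whose only superpolynomial factor is $2^{O(\sqrt{K\log(1/\eps)})}$, which nearly matches the lower bound. For stumps on two discrete attributes this factor disappears.
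\end{abstract}

\section{Introduction}
\emph{Quantum machine learning} is motivated by the size of training data. The main hope is a running time that is polylogarithmic in this size, as for linear systems \cite{hhl}. Several speed-ups of this kind vanished when classical algorithms were given comparable access to the data \cite{tang}. Hence such a speed-up should come with a classical lower bound in the same model.

Decision trees and their ensembles, in particular gradient tree boosting \cite{fri}, are standard models for tabular data. Khadiev, Mannapov and Safina \cite{kms} construct a C5.0 tree in $O(h\sqrt d\log d\cdot N\log N)$ quantum running time, where $N$ is the number of training vectors, $d$ is the number of attributes and $h$ is the height. This is a speed-up in $d$ but not in $N$. Quantum versions of AdaBoost \cite{am,iw} give polynomial speed-ups. Des-q \cite{desq} and QC-Forest \cite{qcf} retrain in time polylogarithmic in $N$. However, they replace greedy tests by clustering, and the authors of Des-q note that quantum-inspired classical methods may narrow the gap. We know of no proven superpolynomial quantum speed-up for training greedy trees or their ensembles on a given data set.

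In this paper we prove one. It comes from the default discrete test of C5.0, ``$x_j=?$'', which \cite{kms} processes in time independent of the number of values. Such a test has a short description, but it may have almost $N$ branches. Fitting all the branches by least squares is one orthogonal projection, and a quantum computer can apply it without computing any of the fitted values. We consider $K$ rounds of boosting with learning rate $\nu$ and at most $k$ inner nodes per tree. The gain of each test must be within $\eps$ of the best gain.

Firstly, we give a classical algorithm with running time $2^{O(\sqrt{\nu K\log(1/\eps)})}$, up to a factor polynomial in $d,K,k,1/\eps$ and $\log N$. For stumps on two discrete attributes only the polynomial factor remains (Theorem \ref{th:classical}). So neither a single tree nor such stumps admit an exponential speed-up.

Secondly, we give a quantum algorithm whose running time on every training set is $\tilde O(K^2kh\sqrt d\,\eps^{-5/2})$, for any number of classes (Theorem \ref{th:quantum}).

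Thirdly, we show that boosting on three attributes simulates quantum circuits, in whatever order the greedy rule picks the attributes. This is the main result, and it has the following consequences.
\begin{itemize}
\item For $K,1/\eps=O(\log^2N)$, a classical algorithm needs $\Omega(N^{1-\xi})$ queries to tell loss $0.01$ from loss $0.99$. With four attributes it needs as many just to name the attributes at the roots (Theorem \ref{th:main}).
\item For succinct data the problem is PromiseBQP-complete (Theorem \ref{th:bqp}).
\item The gap stays exponential if all attributes are known in advance and only the classes are queried (Theorem \ref{th:labels}).
\item It also stays exponential in communication, when the attributes are divided between two parties. This needs no assumption on memory access (Theorem \ref{th:comm}).
\end{itemize}

The results concern the squared loss, and not the gain ratio or the boosting variant built into C5.0. The query algorithms use an index on the attributes, and the quantum one queries it in superposition. They output the tests and the losses. There can be about $KN$ leaf values, so these are computed on demand (Corollary \ref{cor:leaf}).

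We use several earlier ideas. The simulation is a clock construction \cite{ksv}, as is the hardness proof in \cite{hhl}. Encoding general linear equations by very restricted ones appears in \cite{do,kz}. Our classical lower bounds are reductions from Forrelation \cite{aa,bs}. Exponential communication advantages for other learning problems are given in \cite{ms,gil}. The classical algorithm uses the square-root phenomenon of quantum fast-forwarding, known for one operator from \cite{as} and for ordered products of projections from \cite{frq}.

The rest of the paper is organized as follows. Section \ref{sec:prelims} fixes the model and Section \ref{sec:boost} describes boosting. The classical algorithm is in Section \ref{sec:classical} and the quantum one is in Section \ref{sec:quantum}. Section \ref{sec:lower} proves the lower bounds.

\section{Preliminaries}\label{sec:prelims}
The training set consists of vectors $X^i=(x^i_1,\dots,x^i_d)$ for $i\in\{1,\dots,N\}$, which we also call rows. An attribute is discrete or real-valued, and its values are words of $O(\log(Nd))$ bits. Each row belongs to one of $M\le N$ classes. We encode the class of row $i$ by a unit vector $y_i$. It is $\pm1$ if $M=2$, and a standard basis vector of $\mathbb R^M$ otherwise. For sequences of $N$ numbers or vectors put $\langle u,v\rangle=\frac1N\sum_iu_i\cdot v_i$ and $\|u\|^2=\langle u,u\rangle$. Thus $y=(y_1,\dots,y_N)$ has $\|y\|=1$.

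For a discrete attribute, the test ``$x_j=?$'' has one outcome per value. For a real-valued attribute, a test ``$x_j\le\theta$'' has two outcomes. A \emph{cell} is the set of rows that satisfy a conjunction of at most $h$ outcomes. The \emph{shape} of a tree is the list of its inner nodes with their positions and tests. For $k$ inner nodes it takes $O(k)$ words. We assume $h\le k$.

The leaves of a shape $\tau$ partition the rows into cells. Let $P_\tau$ replace each entry of a sequence by the mean over its leaf. It is both an orthogonal projection and a stochastic matrix. For the \emph{stump} with the single test ``$x_j=?$'' we write $P_j$.

As in \cite{kms}, the running time is the number of queries to a black box. Classical and quantum algorithms have the same three queries:
\begin{itemize}
\item a \emph{value query} returns $x^i_j$;
\item a \emph{class query} returns the class of row $i$;
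\item an \emph{index query} returns $|\{i'\le i:i'\in c\}|$, given $i$ and the conjunction that defines a cell $c$.
\end{itemize}
For stumps on discrete attributes, the index is the usual sorted list of rows for each value. For any constant $h$ it can be realized by range trees \cite{ben}. Binary search with index queries finds the $a$-th row of a cell. It also finds the $a$-th smallest value of a real-valued attribute in a leaf of depth less than $h$. Some access of this kind is necessary. Without it, our decision problems are invariant under permutations of the rows, and for constant $d$ the speed-up is at most cubic \cite{cha}.

Algorithms must succeed with probability at least $2/3$. The notation $\tilde O$ hides factors polylogarithmic in $N,d,K,k$ and $1/\eps$. We treat real arithmetic and rotations as exact; polynomially many bits of precision suffice.

\section{An Overview of Gradient Tree Boosting}\label{sec:boost}
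\subsection{The Structure of the Ensemble}
We use least-squares boosting \cite{fri,by} with best-first trees \cite{fht} and a learning rate $\nu\in(0,1]$. The initial residual is $r_0=y$. Round $t\in\{1,\dots,K\}$ grows a shape $\tau_t$ for $r_{t-1}$ and stores in each leaf $\nu$ times the mean of $r_{t-1}$ over that leaf. Empty leaves store $0$. The new residual and the training loss are
\[r_t=(I-\nu P_{\tau_t})r_{t-1},\qquad \Loss_t=\|r_t\|^2=\Loss_{t-1}-(2\nu-\nu^2)\|P_{\tau_t}r_{t-1}\|^2.\]
In particular $\|r_t\|\le1$. The \emph{score} of a new vector is the sum of the values in the $K$ leaves that it reaches. The classifier returns the class whose code is closest to the score.

A shape for a residual $r$ is grown from one leaf in $k$ steps. A step splits a nonempty leaf $c$ of depth less than $h$ by a test $B$. If this turns $\tau$ into $\tau'$, then its \emph{gain} is
\[G(c,B)=\|P_{\tau'}r\|^2-\|P_\tau r\|^2=\|(P_{\tau'}-P_\tau)r\|^2 .\]
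In the first round this is the Gini gain, up to a constant factor. A step may also be skipped, which has gain $0$. For $0<\eps\le1/2$, a run is \emph{$\eps$-greedy} if the gain of every step is at least the largest available gain minus $\eps$.

The problem \textsc{Boost} is to output the shapes $\tau_1,\dots,\tau_K$ of an $\eps$-greedy run and to estimate its losses $\Loss_1,\dots,\Loss_K$ within $\eps$.

\subsection{Test Selection Procedure}
Both of our algorithms store only the shapes. They access the current residual $r$ through two procedures.
\begin{itemize}
\item $\textsc{Estimate}(\tau)$ returns $\|P_\tau r\|^2$ within $\eps/8$. With $I$ in place of $P_\tau$ it returns the loss.
\item $\textsc{Heavy}(\tau)$ returns a list of leaves that includes every leaf $c$ with $\|1_cr\|^2\ge\eps$. Here $1_cr$ is $r$ with the entries outside $c$ set to zero. There are at most $1/\eps$ such leaves.
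\end{itemize}
Cut $[-\ln N,\ln N]$ into $J=O(\eps^{-2}\log N)$ intervals of length at most $\eps^2/4$. One step of growth is the following procedure \textsc{SelectTest}.
\begin{enumerate}
\item Call $\textsc{Heavy}(\tau)$ and keep the leaves of depth less than $h$.
\item Form candidates for each such leaf $c$. A discrete attribute gives its multiway test. A real-valued attribute gives one test for each of the $J$ intervals. Put $\lambda_a=\ln\frac{a}{|c|-a}$, with $\lambda_{|c|}=\infty$, and take the least $a\ge1$ such that $\lambda_a$ is at least the left end of the interval. The threshold is the $a$-th smallest value of the attribute in $c$.
\item Choose a candidate whose $\|P_{\tau'}r\|^2$ is within $\eps/2$ of the largest among the candidates. If there are none, skip the step.
\end{enumerate}

\begin{lemma}\label{lm:select}
The step made by \textsc{SelectTest} is $\eps$-greedy.
\end{lemma}
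\Beginproof
Let $(c,B)$ be a best split. Gains are nonnegative, so we may assume $G(c,B)>\eps$. The projection $P_{\tau'}-P_\tau$ is supported on $c$. Hence $\|1_cr\|^2>\eps$, and $c$ is listed. It remains to find a candidate with gain at least $G(c,B)-\eps/2$. A multiway test is itself a candidate.

For a threshold test with $a$ rows on the left, $P_{\tau'}-P_\tau$ is the rank-one projection onto the centered indicator of these rows in $c$. For $a\le b$, the squared cosine between two such vectors is $\frac{a(|c|-b)}{b(|c|-a)}=e^{-(\lambda_b-\lambda_a)}$. The operator norm of the difference of the projections is the sine, which is at most $\sqrt{\lambda_b-\lambda_a}$. Since $\|r\|\le1$, this also bounds the difference of the gains.

Let $B$ have $b$ rows on the left, and let $a$ be chosen for the interval that contains $\lambda_b$. The left side of this candidate has the least attainable size $a'\ge a$. So $a\le a'\le b$, and $\sqrt{\lambda_b-\lambda_{a'}}\le\eps/2$.
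\Endproof

\section{Improvement of the Classical Algorithm}\label{sec:classical}
The usual implementation reads all rows in every round. Sampling avoids this. Let $Q$ be a product of matrices $P_\tau$. Then $(Qy)_i$ is the expected class code at the end of a random walk from row $i$, in which each move goes to a uniform row of the current leaf. A move takes $O(h+\log N)$ queries.

An \emph{$(\eta,\Lambda)$-sampler} for $r$ is a procedure that, given $i$, returns a random vector of length at most $\Lambda$ with mean $\tilde r_i$, where $\|\tilde r-r\|\le\eta$. Expanding the product that defines $r_t$ gives $\Lambda=(1+\nu)^t$. We do better by approximating the product with a polynomial of low degree. Square-root bounds for ordered products are known \cite{frq}. We derive the polynomial directly because we need to bound and sample its coefficients.

\begin{lemma}\label{lm:sampler}
Let $t\le K$ and $0<\eta\le1/2$. Given $\tau_1,\dots,\tau_t$, there is an $(\eta,\Lambda)$-sampler for $r_t$ with $\Lambda=\eta^{-O(1)}2^{O(\sqrt{\nu K\log(1/\eta)})}$. One sample takes $\poly(K,k,\log(Nd/\eta))$ time.
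\end{lemma}
\Beginproof
Put
\[q=\min\Big\{\frac12,\sqrt{\frac{\ln(1/\eta)}{\nu K}}\Big\},\qquad m=\Big\lceil\frac{2\ln(1/\eta)}q\Big\rceil,\qquad\rho=\frac{1-q}{1+q}\le e^{-2q}.\]
For a parameter $p$, let $a=\frac{1-p}{1+p}$ and $\varphi(w)=\frac{a-w}{1-aw}$. Then $\varphi(\rho)=\frac{q-p}{q+p}$ and $\varphi(-\rho)=\frac{1-pq}{1+pq}$. The difference $\varphi(\rho)-(1-\nu)\varphi(-\rho)$ equals $\nu$ at $p=0$. At $p=\nu q$ it equals $(1-\nu)\big(\frac1{1+\nu}-\frac{1-\nu q^2}{1+\nu q^2}\big)$, which is at most $0$ because $q^2(2+\nu)\le1$. Fix $p\in(0,\nu q]$ where it vanishes, and put $\lambda=\varphi(-\rho)\ge e^{-3\nu q^2}$. Then $\lambda^{-t}\le\eta^{-3}$ and $\rho^m\le\eta^4$.

The reflections $R_s=2P_{\tau_s}-I$ satisfy $\varphi(\rho R_s)=\lambda(I-\nu P_{\tau_s})$. Define
\[\Psi(w)=\varphi(wR_t)\cdots\varphi(wR_1)=\sum_{n\ge0}\Psi_nw^n ,\]
so that $r_t=\lambda^{-t}\Psi(\rho)y$. The function $\Psi$ is analytic for $|w|<1/a$ and unitary for $|w|=1$. Put $\tilde\Psi=\sum_{n\le m}(\rho^n-\rho^{2m-n})\Psi_n$. Then
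\[\Psi(\rho)-\tilde\Psi=\rho^m\sum_{n\ge0}\rho^{|n-m|}\Psi_n .\]
The last sum is the average of $w^{-m}\Psi(w)$ over the unit circle against the Poisson kernel, so its norm is at most $1$. Therefore $\tilde r=\lambda^{-t}\tilde\Psi y$ satisfies $\|\tilde r-r_t\|\le\eta$.

The Taylor coefficients of $\varphi$ are $\varphi_0=a$ and $\varphi_n=-(1-a^2)a^{n-1}$. Hence $\sum_n|\varphi_n|3^{-n}=a+\frac{1-a^2}{3-a}\le1$, a case of Bohr's inequality. Choose $n_1,\dots,n_t$ independently, each with probabilities $|\varphi_n|3^{-n}$. Return $0$ if some choice falls in the remaining probability or if $n=\sum_sn_s>m$. Otherwise consider
\[\lambda^{-t}(\rho^n-\rho^{2m-n})\,3^n\prod_s\mathrm{sign}(\varphi_{n_s})\cdot R_t^{n_t}\cdots R_1^{n_1}.\]
The mean of this random matrix is $\lambda^{-t}\tilde\Psi$. Independently replace each of its $n$ factors $R_s$ by $3P_{\tau_s}$ with probability $2/3$, and by $-3I$ otherwise. This keeps the mean. We get a product of at most $m$ stochastic matrices with a weight of absolute value at most $\Lambda=\eta^{-3}9^m$. Run its walk from $i$ and return the weight times the final class code.
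\Endproof

\begin{theorem}\label{th:classical}
A randomized algorithm solves \textsc{Boost} in running time
\[d\cdot\poly(K,k,1/\eps,\log(Nd))\cdot2^{O(\sqrt{\nu K\log(1/\eps)})}.\]
If $k=1$, $d=2$ and both attributes are discrete, then the last factor can be omitted.
\end{theorem}
\Beginproof
Take a sampler with $\eta=\eps/48$. For \textsc{Estimate}, pick a uniform row $i$ and a uniform row $i'$ of its leaf ($i'=i$ for the loss). The inner product of independent samples for $i$ and $i'$ is bounded by $\Lambda^2$. Its mean $\|P_\tau\tilde r\|^2$ is within $3\eta=\eps/16$ of $\|P_\tau r\|^2$. By Hoeffding's inequality, $O(\Lambda^4\eps^{-2}\log(1/\zeta))$ repetitions give failure probability $\zeta$.

If $\|1_cr\|^2\ge\eps$, then $\|1_c\tilde r\|^2\ge\eps/4$, and so $|c|/N\ge\eps/(4\Lambda^2)$. Thus \textsc{Heavy} can return the leaves of $O(\Lambda^2\eps^{-1}\log(1/(\eps\zeta)))$ uniform rows. We estimate every candidate in each of the $Kk$ steps and choose $\zeta$ small enough for a union bound. The total time is $d\cdot\poly(\Lambda,K,k,1/\eps,\log(Nd))$. Lemmas \ref{lm:select} and \ref{lm:sampler} give the first claim.

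For the second claim let \textsc{Heavy} return the root, so that each tree is one of the two stumps. Write $r_t=y-f_1-f_2$, where $f_j$ is the total contribution of the stumps on attribute $j$. We have $P_jf_j=f_j$. So a round on attribute $1$ makes the update
\[f_1\gets(1-\nu)f_1+\nu P_1y-\nu P_1f_2,\]
and the other case is symmetric. By induction, after $t$ rounds each $f_j$ is a combination of vectors $Qy$ whose coefficients have absolute sum at most $\nu t$. Indeed, $(1-\nu)\nu t+\nu+\nu\cdot\nu t=\nu(t+1)$. Following the updates backwards, we can sample a term in proportion to its absolute coefficient. This is a $(0,1+\nu K)$-sampler.
\Endproof

\section{Quantum Gradient Tree Boosting}\label{sec:quantum}
The quantum algorithm keeps the residual in the amplitudes of a state. As in \cite{kms}, it searches over the candidates by maximum finding \cite{dh}. We need the following standard variant for approximate values.

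\begin{lemma}\label{lm:max}
Let $g_1,\dots,g_n\in[0,1]$. Suppose a quantum procedure, given $i$, estimates $g_i$ within $\eta$ with probability at least $2/3$. Then $\sqrt n\cdot\poly(\log(n/(\eta\zeta)))$ calls to it and its inverse find an $i$ with $g_i\ge\max_jg_j-3\eta$, with failure probability at most $\zeta$.
\end{lemma}
\Beginproof
Prepare a uniform superposition over $i$ together with a median of estimates of $g_i$. With logarithmically many estimates, this state is within $(\eta\zeta/n)^{O(1)}$, for an exponent of our choice, of a state where every median is correct. We only prepare the state and reflect about it, so we may analyze the ideal state instead.

For a level $g$, use amplitude amplification \cite{bhmt} to search for an outcome with median at least $g$. If $g\le\max_jg_j-\eta$, then such outcomes have probability at least $1/n$. So the search succeeds with high probability after $\sqrt n$ times a logarithmic number of iterations. Binary search over multiples of $\eta$ gives a level $g$ where the search succeeded while the search for $g+\eta$ failed. Then $g>\max_jg_j-2\eta$, and the index found has $g_i\ge g-\eta$.
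\Endproof

\medskip
Let us describe how one tree $\tau$ is applied. Given $|i\rangle$, compute the leaf $c$ of row $i$ by value queries. Compute $|c|$ and the rank $a\in\{0,\dots,|c|-1\}$ of $i$ in $c$ by index queries. Erase $i$, which is recovered from $(c,a)$ by binary search. Apply to the rank register the inverse of a unitary that maps $|0\rangle$ to $|c|^{-1/2}\sum_{a<|c|}|a\rangle$. In these coordinates, $P_\tau$ is the projection onto rank $0$. If the rank is $0$, rotate a fresh flag qubit to $(1-\nu)|0\rangle+\sqrt{2\nu-\nu^2}\,|1\rangle$. Then undo the change of coordinates. On the part with flag $0$ we have applied $I-\nu P_\tau$, using $O(h+\log N)$ queries.

The procedure \textsc{QResidual} prepares $N^{-1/2}\sum_i|i\rangle\otimes y_i$ and applies $\tau_1,\dots,\tau_t$ in this way. The part of its output with all flags $0$ is
\begin{equation}\label{eq:state}
N^{-1/2}\sum_i|i\rangle\otimes(r_t)_i .
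\end{equation}
We never normalize this vector, so a small loss causes no overhead.

\begin{theorem}\label{th:quantum}
A quantum algorithm solves \textsc{Boost} in $\tilde O(K^2kh\sqrt d\,\eps^{-5/2})$ running time. The number of other gates is larger by a factor of at most $\tilde O(\poly(k))$.
\end{theorem}
\Beginproof
\textsc{QResidual} takes $\tilde O(Kh)$ queries. Follow it by a test for the range of $P_\tau$. By (\ref{eq:state}), all flags are $0$ and the test passes with probability $\|P_\tau r_t\|^2$. Without the test the probability is $\Loss_t$. So amplitude estimation \cite{bhmt} implements \textsc{Estimate} with $\tilde O(Kh/\eps)$ queries.

If we measure the flags and the row, then we see zero flags and a row of $c$ with probability $\|1_cr_t\|^2$. So $\tilde O(1/\eps)$ measurements implement \textsc{Heavy}, with a list of that length.

There are $\tilde O(dJ/\eps)=\tilde O(d/\eps^3)$ candidates. Each is computed reversibly from its number with $\tilde O(1)$ queries. Lemma \ref{lm:max} with $\eta=\eps/8$ performs the last step of \textsc{SelectTest} with $\tilde O(Kh\sqrt d\,\eps^{-5/2})$ queries. There are $Kk$ steps. We reduce the failure probability of each step and each loss estimate to $1/(10Kk)$ at logarithmic cost. Correctness follows from Lemma \ref{lm:select}.

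Between queries we do arithmetic on words and look up nodes of a shape of size $O(k)$. We also read the list of heavy leaves a constant number of times per call to \textsc{Estimate}. This gives the bound on the gates.
\Endproof

\begin{corollary}\label{cor:leaf}
Let $M=2$ and let the shapes be given. The value of a nonempty leaf $c$ can be estimated within $\eps$ in $\tilde O(Kh\eps^{-1}\sqrt{N/|c|})$ quantum running time. The score of any new vector can be estimated within $\eps$ in $\tilde O(K^3h\eps^{-1}\sqrt N)$ quantum running time.
\end{corollary}
\Beginproof
The inner product of (\ref{eq:state}) with the uniform superposition over $c$ is $\sqrt{|c|/N}$ times the mean of $r_t$ over $c$. We estimate it by the Hadamard test and amplitude estimation. For a score, we estimate $K$ leaves within $\eps/K$ each.
\Endproof

\section{Lower Bounds for Classical Algorithms}\label{sec:lower}
In this section $M=2$, all attributes are discrete, and $\delta=10^{-7}$. We make no attempt to optimize constants.

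\subsection{Encoding a Circuit by Three Attributes}
On $\mathbb R^{\{0,1\}^n}$ we use the inner product $\langle u,v\rangle=2^{-n}\sum_zu(z)v(z)$ and write $|u|$ for the norm. The all-ones vector $\one$ has norm $1$ and represents the uniform superposition. Let $H$ be the Hadamard gate on the first qubit. A \emph{circuit} is a product of gates, each of which is $H$ or a signed permutation matrix. Swaps are permutations, so the Hadamard transform $H_n$ on all qubits is a circuit with $O(n)$ gates.

Let $W\ge16$ be a multiple of $4$. A \emph{ring} has levels $\ell\in\mathbb Z_W$, a sign vector $\sigma_\ell\in\{\pm1\}^{\{0,1\}^n}$ on each level, and a matrix $A_\ell$ on the link from level $\ell$ to level $\ell+1$. Each $A_\ell$ is a signed permutation, except that some odd links carry $\sqrt2H$ or $H/\sqrt2$. These two alternate, starting with $\sqrt2H$ and ending with $H/\sqrt2$. Thus $\Phi_\ell=A_{\ell-1}\cdots A_0$ is an orthogonal matrix times $1$ or $\sqrt2$, and $U=\Phi_W$ is orthogonal. We require $U^2=I$ and put $\Pi=(I+U)/2$.

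Introduce a variable $r_\ell(z)$ for each pair $v=(\ell,z)$. In this subsection a subscript of $r$ denotes a level. We write the conditions $r_{\ell+1}=A_\ell r_\ell$ as equations with coefficients $\pm1$ and give each equation to an attribute.
\begin{itemize}
\item If $(A_\ell u)(z)=\chi(z)u(\pi(z))$ is a signed permutation, then the equations are $r_{\ell+1}(z)-\chi(z)r_\ell(\pi(z))=0$. They go to attribute $3$ if $\ell$ is even and to attribute $1$ if $\ell$ is odd.
\item If $A_\ell=\sqrt2H$, then for each $z'\in\{0,1\}^{n-1}$ the equations
\[r_{\ell+1}(0z')-r_\ell(0z')-r_\ell(1z')=0,\qquad r_{\ell+1}(1z')-r_\ell(0z')+r_\ell(1z')=0\]
go to attributes $1$ and $2$, respectively.
\item If $A_\ell=H/\sqrt2=(\sqrt2H)^{-1}$, then we do the same with $\ell$ and $\ell+1$ exchanged.
\end{itemize}
A level meets one even link and one odd link. So a variable occurs in at most one equation of each attribute.

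The training set of the ring has two rows $(v,s)$, $s=\pm1$, for each variable $v=(\ell,z)$. The class of this row is $s\,\sigma_\ell(z)$. An equation $\sum_v\chi_vr(v)=0$ of attribute $j$ creates two values of this attribute. One is held by the rows $(v,\chi_v)$ and the other by the rows $(v,-\chi_v)$. If $v$ occurs in no equation of attribute $j$, then $(v,1)$ and $(v,-1)$ share a value of their own. Each value is held by at most three rows, and we name it by the number of the first one.

Call a sequence $r$ \emph{odd} if it has the form $r(\ell,z,s)=s\,r_\ell(z)$. Then $\|r\|^2=\frac1W\sum_\ell|r_\ell|^2$. The sequence $y$ is odd. Each $P_j$ commutes with the change of $s$ to $-s$, so it preserves oddness. For odd $r$, the sums of $r$ over the two values created by an equation are plus and minus its left side. The sums over the other values are zero. An equation with $b$ terms therefore contributes the square of its left side, divided by $bW2^n$, to $\|P_jr\|^2$. This gives
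\begin{equation}\label{eq:energy}
E(r):=\sum_{j=1}^3\|P_jr\|^2=\frac1W\sum_\ell\omega_\ell\,|r_{\ell+1}-A_\ell r_\ell|^2,
\end{equation}
where $\omega_\ell$ is $\frac12$, $\frac13$ or $\frac23$ in the three cases above.

By (\ref{eq:energy}), the odd sequences annihilated by $P_1,P_2,P_3$ form the space of histories
\[\mathcal Z=\{(\Phi_\ell u)_\ell:Uu=u\}.\]
Let $\Delta(r)$ be the squared distance from $r$ to $\mathcal Z$. A \emph{stump step} $r\mapsto(I-\nu P_j)r$ does not change the projection onto $\mathcal Z$. So it decreases both $\|r\|^2$ and $\Delta(r)$ by $(2\nu-\nu^2)\|P_jr\|^2\ge\nu\|P_jr\|^2$.

\begin{lemma}\label{lm:gap}
Every odd $r$ satisfies $\max_{j\le3}\|P_jr\|^2\ge\Delta(r)/(5W^2)$.
\end{lemma}
\Beginproof
Let $D=\sum_\ell|r_{\ell+1}-A_\ell r_\ell|$. By (\ref{eq:energy}) and the Cauchy--Schwarz inequality, $D^2\le3W^2E(r)$. Put $a_\ell=\Phi_\ell^{-1}r_\ell$ for $0\le\ell\le W$, where $r_W=r_0$. Then $a_W=Ua_0$ and $\sum_\ell|a_{\ell+1}-a_\ell|\le D$. The vector $u=(a_0+a_W)/2$ satisfies $Uu=u$ and
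\[|a_\ell-u|\le\tfrac12\big(|a_\ell-a_0|+|a_\ell-a_W|\big)\le D/2 .\]
So $|r_\ell-\Phi_\ell u|\le D/\sqrt2$ for all $\ell$. Hence $\Delta(r)\le\frac32W^2E(r)\le\frac92W^2\max_j\|P_jr\|^2$.
\Endproof

\medskip
Call a ring \emph{padded} if all $\sigma_\ell=\one$ and $A_\ell=I$ for $\ell<(1-\delta)W$. A padded ring is \emph{accepting} if $|\Pi\one|^2\ge1-\delta$ and \emph{rejecting} if $|\Pi\one|^2\le\delta$.

Let $U$ be a circuit with $L$ gates, an even number of which are $H$, and let $U^2=I$. It gives a padded ring with $W=\Theta(L)$. Indeed, take $W\ge2L/\delta$ and give each gate two of the last $2L$ links. The gate occupies one of them and $I$ occupies the other. An $H$ is rescaled and put on the odd link. A signed permutation can be put on either link.

\begin{lemma}\label{lm:padded}
An accepting ring has $\Delta(y)\le7\delta$. A rejecting ring has $\Delta(y)\ge1-7\delta$, and $\Delta(r)\ge1/20$ for every $r$ obtained from $y$ by at most $W^2/(256\nu)$ stump steps.
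\end{lemma}
\Beginproof
We have $\Phi_\ell=I$ on all but at most $\delta W$ levels. In the accepting case, compare $y$ with the history of $\Pi\one$. This gives $\Delta(y)\le\delta+\delta(1+\sqrt2)^2\le7\delta$.

In the rejecting case, let $\psi=(\Phi_\ell u)_\ell\in\mathcal Z$. Then $\|\psi\|\ge|u|$ and $|\langle\one,u\rangle|=|\langle\Pi\one,u\rangle|\le\sqrt\delta\,|u|$. So $|\langle y,\psi\rangle|\le(\sqrt\delta+\sqrt2\,\delta)|u|\le\sqrt{7\delta}\,\|\psi\|$. The projection of $y$ onto $\mathcal Z$ thus has squared norm $1-\Delta(y)\le7\delta$.

For the last claim consider the odd sequence $w_\ell=\max\{0,1-|4\ell/W-1|\}\cdot\one$, where $0\le\ell<W$. It satisfies $\langle w,y\rangle=1/4$ and $\|w\|^2\le1/4$. By (\ref{eq:energy}), $E(w)=4/W^2$, and so $\|P_jw\|\le2/W$. Suppose $t$ steps subtract $\nu g_1,\dots,\nu g_t$ from $y$. Each $g_i$ is in the range of some $P_j$, and $\nu\sum_i\|g_i\|^2\le\|y\|^2=1$. Therefore
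\[|\langle w,y-r\rangle|\le\frac{2\nu}W\sum_i\|g_i\|\le\frac{2\sqrt{\nu t}}W\le\frac18 .\]
So $\langle w,r\rangle\ge1/8$ and $\|r\|\ge1/4$. Finally, $\Delta(r)=\|r\|^2-(1-\Delta(y))\ge1/16-7\delta\ge1/20$.
\Endproof

\subsection{Greedy Runs on the Encoded Circuit}
We make two additions to the training set of a ring. The first is optional, and it makes the answer visible in the shapes. We add \emph{marker} variables $v$, with rows $(v,s)$ of class $s$, and a fourth attribute whose equations are $r(v)=0$ for the markers $v$. Values are assigned by the same rule as before. We choose the number of markers so that their fraction $\gamma$ among all rows satisfies
\[\frac1{400W^2}\le\gamma\le\frac1{200W^2}.\]
This is possible if $2^n\ge400W$, because one marker changes the fraction by at most $1/(W2^n)$. Without markers we put $\gamma=0$. In both cases we call the resulting set a \emph{block}.

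The second addition handles trees that are larger than stumps. Put
\[K=\lceil36W^2/\nu\rceil,\qquad\eps=\delta/(15W^2),\qquad C=\lceil Kk/\eps\rceil .\]
The final training set consists of $C$ copies of the block, with no value shared between copies. Below, $\Delta(y)$ always refers to one ring without markers.

\begin{lemma}\label{lm:run}
Every $\eps$-greedy run on this training set has the following properties.
\begin{enumerate}
\item[(a)] With or without markers, $|\Loss_K-(1-\Delta(y))|\le0.005$.
\item[(b)] Suppose markers are present, and let $K_0=\lfloor W^2/(256\nu)\rfloor$. If the ring is accepting, then one of the first $K_0$ trees has attribute $4$ at its root. If the ring is rejecting, then none has.
\end{enumerate}
\end{lemma}
\Beginproof
We first reduce to stumps on one block. A tree whose root is split acts on each block separately. It does not increase the mean square of the residual on a block, and it keeps the sum over the block equal to zero. Hence the residual always has mean zero, and a tree with no split changes nothing.

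An inner node other than a root lies inside one block. So during the whole run at most $Kk\le\eps C$ blocks contain such nodes. On all other blocks the residual is the same, and it evolves by the stumps at the roots. Losses and root gains are averages over the blocks of numbers in $[0,1]$. So they differ by at most $\eps$ from those of this common block. Thus the roots form a $3\eps$-greedy run with $k=1$ on one block, and we analyze this run.

The residual stays odd. Attributes $1,2,3$ change only the ring rows, and their gains are $1-\gamma$ times the gains in the ring. Attribute $4$ changes only the marker rows. Its gain $\mu_t$ after $t$ rounds is the contribution of the marker rows to the loss. This equals $\gamma$ until the attribute is used. Let $\Delta_t$ be the value of $\Delta$ on the ring rows after $t$ rounds.

(a) The loss of the block is $(1-\gamma)(1-\Delta(y))+x_t$, where $x_t=(1-\gamma)\Delta_t+\mu_t$. By Lemma \ref{lm:gap}, the best gain is at least $x_t/(5W^2+1)\ge x_t/(6W^2)$. So
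\[x_{t+1}\le\Big(1-\frac\nu{6W^2}\Big)x_t+3\nu\eps .\]
As $x_0\le1$, we get $0\le x_K\le e^{-6}+18W^2\eps<0.003$. The remaining errors are $\gamma$ and $\eps$, and their sum is below $0.002$.

(b) Let the ring be rejecting. By Lemmas \ref{lm:gap} and \ref{lm:padded}, in each of the first $K_0$ rounds the best gain is at least $(1-\gamma)/(100W^2)>\gamma+3\eps$. So attribute $4$ cannot be chosen.

Let the ring be accepting, and suppose attribute $4$ is not chosen in these rounds. Then each of them has gain at least $\gamma-3\eps\ge1/(500W^2)$. Since $\nu K_0\ge W^2/512$, they decrease $\Delta$ by at least $1/256000>7\delta$ in total. This contradicts $\Delta(y)\le7\delta$.
\Endproof

\subsection{Running Time of Classical Algorithms}
Let $Z_1,\dots,Z_\kappa$ be diagonal sign matrices on $n$ qubits whose entries are queried. Put $\forr_\kappa=\langle\one,Z_1H_nZ_2\cdots H_nZ_\kappa\one\rangle$. We use two known bounds for randomized algorithms with error at most $1/3$.
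\begin{itemize}
\item[(F1)] Distinguishing $\forr_2\ge3/5$ from $|\forr_2|\le1/100$ takes $\Omega(2^{n/2}/n)$ queries \cite{aa}.
\item[(F2)] For fixed $\kappa\ge2$ and $\alpha=2^{-5\kappa}$, distinguishing $\forr_\kappa\ge\alpha$ from $|\forr_\kappa|\le\alpha/2$ takes $\Omega((2^n/n)^{1-1/\kappa})$ queries \cite[Corollary 1.4]{bs}.
\end{itemize}
The size of our training set is exponential in the number of qubits. So we amplify the gap in place, by the method of Marriott and Watrous \cite{mw}.

\begin{lemma}\label{lm:amplify}
Fix $\kappa$ and $\alpha>0$. There is a circuit $U$ with $U^2=I$ on $n+O(1)$ qubits whose padded ring is accepting if $\forr_\kappa\ge\alpha$ and rejecting if $|\forr_\kappa|\le\alpha/2$. It has $\Theta(n)$ gates, and the only gates that depend on the input are $O(1)$ copies of the matrices $Z_i$.
\end{lemma}
\Beginproof
Let $V=Z_1H_n\cdots H_nZ_\kappa$. Let $Q_0$ project onto $\one$, and let $Q_1=VQ_0V^T$. Start in the state $\one$ and make $b$ two-outcome measurements $Q_1,Q_0,Q_1,\dots$. The state stays in the span of $\one$ and $V\one$. So each outcome repeats the previous one independently with probability $\forr_\kappa^2$, where the first outcome is compared with $1$. Accept if there are at least $\alpha^2b/2$ repeats. For a large constant $b$, the error is at most $\delta$.

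Record the outcomes coherently in $b$ extra qubits, which Hadamard gates first turn from the uniform state into $0$. To record $Q_0$, we apply $H_n$, a permutation, and $H_n$ again. To record $Q_1$, we conjugate this by $V$. Let $V'$ be the whole circuit. Let $S$ be diagonal, with $1$ on accepting records and $-1$ elsewhere. Then $U=V'^TSV'$ has an even number of gates $H$, satisfies $U^2=I$, and $|\Pi\one|^2$ is the acceptance probability.
\Endproof

\begin{theorem}\label{th:main}
Fix $\xi>0$, $\nu\in(0,1]$ and $k\ge h\ge1$. For each of the following tasks there are infinitely many $N$, with $K=\Theta(\log^2N)$ and $\eps=\Theta(1/\log^2N)$, such that every randomized algorithm needs $\Omega(N^{1-\xi})$ queries.
\begin{enumerate}
\item[(a)] For $d=3$, decide whether all $\eps$-greedy runs have $\Loss_K\ge0.99$ or all have $\Loss_K\le0.01$, given that one of these holds.
\item[(b)] For $d=4$, output the attributes at the roots of some $\eps$-greedy run.
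\end{enumerate}
A quantum algorithm solves both tasks with $\poly(\log N)$ queries and gates.
\end{theorem}
\Beginproof
Take $\kappa>\max\{1,1/\xi\}$ and $\alpha=2^{-5\kappa}$. Build the training set from the circuit of Lemma \ref{lm:amplify}, using markers only for (b). Then $W=\Theta(n)$, both $K$ and $1/\eps$ are $\Theta(n^2)$, and $N=\Theta(n^52^n)$. By Lemmas \ref{lm:padded} and \ref{lm:run}, a solution of either task decides the problem in (F2).

It remains to simulate the queries. The classes do not depend on the input. Each equation depends on at most one input sign. So with $O(1)$ input queries we find all rows that share a value with a given row, which answers a value query. An index query with an empty conjunction is trivial. Any other conjunction contains an outcome $x_j=i$. Since a value is named by its first row, only row $i$ and the at most two rows sharing its $j$-th value can satisfy it. We compute all attributes of these rows and answer the query. Thus (F2) gives the bound $\Omega((2^n/n)^{1-1/\kappa})=\Omega(N^{1-\xi})$.

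The quantum bound is Theorem \ref{th:quantum}.
\Endproof

\medskip
For these parameters the lower bound is $2^{\Omega(\sqrt K)}$, and Theorem \ref{th:classical} gives $2^{O(\sqrt{K\log K})}$. So the classical exponent is determined up to a factor of $O(\sqrt{\log K})$. For stumps on discrete attributes, Theorem \ref{th:classical} also shows that $d=3$ cannot be lowered.

\subsection{Other Models of Access}
In the \emph{succinct} version of task (a), we are given $N$ in binary, $K$ and $1/\eps$ in unary, and Boolean circuits that are promised to answer the three queries for some training set.

\begin{theorem}\label{th:bqp}
For fixed $k$, $h$ and rational $\nu$, the succinct version of task (a) is PromiseBQP-complete.
\end{theorem}
\Beginproof
Membership follows from Theorem \ref{th:quantum}. For hardness, take a polynomial-size circuit $Q$ of Hadamard, Toffoli and NOT gates that starts in $|0^n\rangle$ and decides the given instance with error at most $\delta$. These gates suffice \cite{shi}. Let $S$ be $1$ on accepting basis states and $-1$ elsewhere, and put $U=H_nQ^TSQH_n$. Then $U^2=I$, and $|\Pi\one|^2$ is the acceptance probability of $Q$. The parameters $W$, $K$, $1/\eps$ and $\log N$ are polynomial. The simulation of queries in the proof of Theorem \ref{th:main} now runs in polynomial time, which gives the Boolean circuits. Lemmas \ref{lm:padded} and \ref{lm:run}(a) finish the reduction.
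\Endproof

\medskip
Building an index takes at least linear time, and one may ask whether this preprocessing helps a classical algorithm. The gap survives arbitrary preprocessing of the attributes. This is the situation when one table is used with many targets.

\begin{theorem}\label{th:labels}
Fix $\nu$, $k$ and $h$. For infinitely many $N$ there is a fixed table with three attributes, whose value and index queries are computable in $\poly(\log N)$ time, with the following property. For some $K$ and $1/\eps$ of order $\log^2N$, estimating $\Loss_K$ of an $\eps$-greedy run within $0.1$ takes $\Omega(\sqrt N/\log^{7/2}N)$ randomized class queries.
\end{theorem}
\Beginproof
Let $n$ be even, and let $f,g$ be the diagonals of $Z_1,Z_2$. Take $W=\Theta(n)$ and place a circuit for $H_n$ within the last $\delta W$ links of each half of the ring. The other links carry $I$, so $U=I$. Put $\sigma_\ell=f$ on the first half and $\sigma_\ell=g$ on the second half. Only the classes depend on the input.

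Apart from at most $2\delta W$ levels, $\Phi_\ell$ is $I$ on the first half and $H_n$ on the second. So the history $\psi$ of any vector $u$ satisfies
\[|u|^2\le\|\psi\|^2\le(1+2\delta)|u|^2,\qquad\big|\langle y,\psi\rangle-\tfrac12\langle f+H_ng,u\rangle\big|\le5\delta|u| .\]
Maximizing $\langle y,\psi\rangle/\|\psi\|$ shows that $1-\Delta(y)$ is within $0.001$ of $\frac14|f+H_ng|^2=\frac12(1+\forr_2)$. By Lemma \ref{lm:run}(a), the two cases of (F1) give $\Loss_K\ge0.79$ and $\Loss_K\le0.52$. The bound follows from (F1) and $N=\Theta(n^52^n)$.
\Endproof

\medskip
Finally, let Alice hold attribute $3$ and let Bob hold attributes $1$ and $2$. Both know the classes, and only their communication is counted. We use the following lifting theorem \cite{cfk}. Suppose each of the $m$ input bits of a partial Boolean function is replaced by the inner product modulo $2$ of a string of Alice and a string of Bob. If the length of the strings is a large enough multiple of $\log m$, then the randomized communication complexity is at least of the order of the randomized query complexity of the function.

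\begin{theorem}\label{th:comm}
Fix $\nu$ and let $k=1$. For infinitely many $N$ and some $K$ and $1/\eps$ of order $\log^2N$, solving \textsc{Boost} takes $N^{\Omega(1)}$ bits of randomized communication, while $\poly(\log N)$ qubits suffice.
\end{theorem}
\Beginproof
In each round the parties run the quantum \textsc{Estimate} for the three stumps and choose the best. An operation for a stump depends on one attribute only, so its owner performs it. The registers have $O(K+\log(N/\eps))$ qubits and change hands $\tilde O(K^2/\eps)$ times.

For the lower bound, lift the problem (F1). Each sign becomes $(-1)^{a_z\cdot b_z}$, where Alice has $a_z$, Bob has $b_z$, and both strings have $O(n)$ bits. Use Lemma \ref{lm:amplify} with $\kappa=2$ and $\alpha=3/5$. Add to $V'$ a work register that Hadamard gates first turn into $0$. Replace each gate $Z_i$ by three signed permutations: add $a_z$ modulo $2$ to the work register $w$, multiply by $(-1)^{w\cdot b_z}$, and add $a_z$ again. The acceptance probability is unchanged. Put Alice's gates on even links and Bob's gates on odd links. Then each party can compute its own attributes. By Lemmas \ref{lm:padded} and \ref{lm:run}(a), the loss decides the lifted problem. This takes $2^{\Omega(n)}$ bits, and $N=2^{\Theta(n)}$.
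\Endproof

\section{Conclusion}
Firstly, we have given a classical sampling algorithm for gradient tree boosting. It rules out an exponential speed-up for one $\eps$-greedy tree and for stumps on two discrete attributes. Secondly, we have given a quantum algorithm whose running time is polylogarithmic in the size of the training set. Thirdly, we have shown that three attributes with multiway tests make boosting as hard as quantum computation, so the speed-up is exponential.

Our hard training sets are artificial, and we do not know how large the gap is on natural data. The quantum algorithm also relies on the linear update of the residual. The logistic loss and the boosting variant of C5.0 remain open.

\end{document}
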